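\documentclass[fontsize=10pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Radiation Reaction and Magnetic Confinement in the Two-Dimensional Vlasov-Maxwell System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conservation of angular momentum keeps a charged plasma column in a strong magnetic field $b$ from expanding, but radiation can carry angular momentum away. We quantify this effect for the two-dimensional relativistic Vlasov-Maxwell system with one species and an external radial electric field $\kappa x$. The initial density is smooth and compactly supported, the initial field is electrostatic, and no symmetry is assumed.

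For $\kappa\neq0$ and $b\to\infty$ we derive a law for the second moment of the charge density. It is valid for times of order $b^3$, as long as no particle has reached the wall. In the same range, a nearly cold and nearly uniform disc of charge $Q$ keeps its shape, and its distance from the axis changes at the exponential rate $Q\kappa|\kappa|/(8b^3)$. Consequently, if $\kappa>0$ as in a Penning trap and $b$ is large, every plasma sufficiently close to a given cold off-axis disc touches the wall within a time $O(b^3)$.

If the wall repels the particles and is surrounded by $N$ pairs of thin short-circuited coils, then every datum has a global weak solution whose second moment changes by at most $C(1+t)^{1/(2N+3)}/b$.
\end{abstract}

\section{Introduction}
\subsection{The system}
We study a collisionless plasma of one particle species in a magnetic trap. The geometry is the one in which Weber \cite{W1} posed his optimal control problem. Positions $x$ and momenta $p$ lie in $\R^2$, the electric field $E$ is planar, the magnetic field $B$ is a scalar, and the Maxwell equations hold on the whole plane. With all physical constants, including $4\pi$, normalized to one, the system is
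\begin{align}\tag{VM}\label{VM}\left.\begin{aligned}
\partial_tf+\widehat p\cdot\partial_xf+\big(E+\kappa x-\nabla V-\widehat p^\bot(B+b)\big)\cdot\partial_pf&=0,\\
\partial_tE+\nabla^\bot B&=-j-U,\\
\partial_tB+\nabla\wedge E&=0,\\
\divg E&=\rho-Qn+\rho_U.
\end{aligned}\right\}\end{align}
Here $a^\bot=(-a_2,a_1)$, $a\wedge a'=a^\bot\cdot a'$, $\langle p\rangle=\sqrt{1+|p|^2}$, $\widehat p=p/\langle p\rangle$, $\rho=\int f\,dp$, $j=\int\widehat pf\,dp$, and $Q=\int\rho\,dx>0$. We write $F=(E,B)$ and $D_r=\{|x|<r\}$. The other ingredients are as follows.
\begin{itemize}
\item The trap consists of the constant magnetic field $b\geq1$ and the static electric field $\kappa x$. For $\kappa<0$ the latter is the field of a uniform ion background. For $\kappa>0$ it models the transverse part of the field $\kappa(x_1,x_2,-2x_3)$ of a Penning trap.
\item The vessel is $D_1$. Its wall is transparent to the fields and is modeled by a smooth radial potential $V\geq0$ on $D_{3/2}$, which vanishes on $D_1$ and tends to $\infty$ at $\partial D_{3/2}$.
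\item The function $n$ is a smooth radial probability density supported in $\{2<|x|<3\}$. This neutralizing background makes the field energy finite and produces no field in $D_2$.
\item $U$ and $\rho_U$ are the current and charge of additional coils. They vanish except in Section \ref{sec:coils}.
\end{itemize}
Throughout, the initial density satisfies $0\leq\mathring f\in C_c^\infty(D_1\times\R^2)$. The initial field is electrostatic, that is, $B(0)=0$ and $E(0)$ is a square integrable gradient.

Let $U=0$. We call
\[
t_*:=\sup\{t\geq0\mid\supp\rho(s)\subset D_1\text{ for }0\leq s\leq t\}
\]
the \emph{contact time}. Up to $t_*$ the potential $V$ plays no role, and the trap fields may be cut off outside $D_2$. The resulting problem has a unique global $C^2$ solution, with $f$ compactly supported on bounded time intervals. This is the theorem of Glassey and Schaeffer \cite{GS}, extended to external currents in \cite[Sec.~2]{W1}; static charges only add a smooth bounded term to the field. Thus $t_*<\infty$ means that particles reach the wall.

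The problem in \cite{W1} is posed on a fixed time interval. Behind it lie two questions: how long does a static trap hold the plasma, and how much do additional coils help? The relevant quantities are
\[
I(t):=\int|x|^2\rho\,dx,\qquad q(t):=\int x\rho\,dx,\qquad c(t):=q(t)/Q.
\]
In the electrostatic approximation, conservation of energy and angular momentum gives $|I(t)-I(0)|\leq C/b$ for all time. This is O'Neil's confinement theorem \cite{ON}. The argument does not apply to \eqref{VM}, because waves can transport angular momentum to infinity. We prove the following.
\begin{enumerate}[a)]
\item With $N\in\{0,1,\dots,\infty\}$ pairs of thin short-circuited coils, every datum has a global weak solution with $|I(t)-I(0)|\leq C(1+t)^{1/(2N+3)}/b$. The constant is independent of $b$, $N$, and $t$ (Theorem \ref{thm:coils}).
\item Let $U=0$, $\kappa\neq0$, and $\tau>0$. For every datum, as $b\to\infty$,
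\[
I(t)-I(0)=\frac{\kappa|\kappa|}{4b^3}\int_0^t|q|^2\,ds+o(1),\qquad t\leq\min\{t_*,\tau b^3\}.
\]
Suppose in addition that the initial kinetic energy is small and that $\rho(0)$ is close in $\dot H^{-1}$ to a uniform disc of radius $R$. Then both properties persist in this range, and $|c(t)|$ stays close to $|c(0)|\exp(Q\kappa|\kappa|t/8b^3)$ (Theorem \ref{thm:spiral}).
\item Let $U=0$, $\kappa>0$, $0<c_0<1-R$, and $\epsilon>0$. If $b$ is large,\[
t_*\leq\frac{8b^3}{Q\kappa^2}\Big(\log\frac{1-R}{c_0}+\epsilon\Big)
\]
for all data with $|c(0)|\geq c_0$ that are sufficiently close to a cold disc of radius $R$. The required closeness does not depend on $b$ (Theorem \ref{thm:escape}).
\end{enumerate}
The centre $c$ circles the axis with a period of order $b$, so the time scale in b) and c) amounts to about $b^2$ revolutions. Over this time one pair of coils keeps $I$ constant up to $O(b^{-2/5})$. We prove no lower bound on $t_*$. In particular, b) does not exclude that a few particles reach the wall long before the bulk does, while a) and c) carry no such proviso. We also do not claim that the exponent in a) is optimal for $N\geq1$.

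Earlier results on magnetic confinement of Vlasov-Maxwell plasmas include the one and one-half dimensional case \cite{NNS} and the axisymmetric case \cite{JSW}. In the latter, the non-axisymmetric waves studied here are absent. Weber \cite{W2} minimizes the hits on a transparent wall over a finite time interval. Other control mechanisms are treated in \cite{GH,LW}. The guiding-centre limit \cite{Bo} concerns times of order $b$, on which radiation has no effect.

The work closest to b) is that on radiation damping in kinetic theory. It comprises the effective model of Kunze and Rendall \cite{KR}, the multipole formulas of Bauer, Kunze, Rein, and Rendall \cite{BKRR}, and Bauer's expansion \cite{Ba}. In these works the comparison with the Vlasov-Maxwell system is made on time intervals over which the accumulated radiation reaction tends to zero. For a single rigid charge the damping time scale is understood, see \cite{Sp}. We know of no earlier theorem for a Vlasov-Maxwell plasma on that time scale.

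The physical mechanism is classical. The slow (magnetron) motion of a single charge in a Penning trap has negative energy and grows by radiating \cite{BG}, much as in the instability of rotating stars \cite{FS}. We also borrow Kohn's separation of the centre of mass in harmonic traps \cite{Ko}, the use of the centre of energy to account for hidden momentum \cite{CV}, and the modulated energy method \cite{Br}, in the form adapted to a uniformly charged ball in \cite{BCGM}.

The main difficulty is that the radiation reaction is no larger than the relativistic coupling between the centre and the internal motion of the plasma. Moreover, over such long times only energy bounds are available. We show that the time average of this coupling is quadratic in the deviation from a cold disc, which allows a Gronwall argument. Section \ref{sec:fields} contains two estimates for the Maxwell equations, Section \ref{sec:coils} proves a), and Section \ref{sec:static} proves b) and c).

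\subsection{Notation and conservation laws}
Real vectors are identified with complex numbers, so that $a^\bot=ia$ and $x^2$ is a complex square. The norm $\|\cdot\|$ is that of $L^2(\R^2)$, and $\|\cdot\|_{D_r}$ that of $L^2(D_r)$. We put
\[
\phi[\varrho]:=-\tfrac1{2\pi}\log|\cdot|*\varrho,\qquad E[\varrho]:=-\nabla\phi[\varrho].
\]
Constants $C$ may depend on $n$, $\kappa$, $Q$, and an upper bound $\mathcal E_0$ for $\iint\langle p\rangle\mathring f+\frac12\|E[\rho(0)-Qn]\|^2$. They never depend on $b$, $t$, or $\|\mathring f\|_\infty$.

The energy density, momentum density, and stress are
\begin{gather*}
w:=\int\langle p\rangle f\,dp+\tfrac12|F|^2,\qquad g:=\int pf\,dp-BE^\bot,\\
T:=\int p\otimes\widehat pf\,dp+T_0(E)+\tfrac12B^2\,\mathrm{Id},\qquad T_0(E):=\tfrac12|E|^2\,\mathrm{Id}-E\otimes E.
\end{gather*}
We have $|g|+|T|\leq Cw$, and classical solutions with $U=0$ satisfy
\begin{align}
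\partial_tw+\divg g&=(\kappa x-\nabla V)\cdot j,\label{eq:w}\\
\partial_tg+\divg T&=(\kappa x-\nabla V)\rho-bj^\bot+QnE.\label{eq:g}
\end{align}
Let $J(F):=-\int(x\cdot E)B\,dx$ be the angular momentum of the field. Let $\psi$ be the radial function supported in $D_3$ with $\nabla\psi=xn$, so that $\int n\,x\wedge E=\frac d{dt}\int\psi B$. Testing \eqref{eq:w} with $1$ and \eqref{eq:g} with $x^\bot$ shows that
\begin{align}\label{eq:cons}
\int(w+V\rho)-\frac\kappa2I\qquad\text{and}\qquad\frac b2I+\iint(x\wedge p)f+J(F)-Q\int\psi B
\end{align}
are constant in time. Since the plasma stays in $D_{3/2}$, it follows that
\begin{align}\label{eq:basic}
\int(w+V\rho)\leq C,\qquad\Big|\frac b2\big(I(t)-I(0)\big)+J(F(t))\Big|\leq C.
\end{align}

\begin{remark}\label{rem:simple}
\begin{enumerate}[i)]
\item For bounded, compactly supported $\varrho$ we have $\varrho E[\varrho]=-\divg T_0(E[\varrho])$.
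\item If moreover $\supp\varrho\subset\overline{D_3}$ and $\int\varrho=0$, then for $|x|>3$
\[
E[\varrho]=\frac1{2\pi}\sum_{m\geq1}\overline{q_m}\,\bar x^{-m-1},\qquad q_m:=\int x^m\varrho\,dx.
\]
Hence $\int|x||E[\varrho]|^2\leq6\|E[\varrho]\|^2$. An integration by parts gives $\int x|E[\varrho]|^2=\int x\varrho\,\phi[\varrho]$.
\item For $u\in L^2(\R^2)$ and $\ell>0$,
\begin{align}\label{eq:AH}
\int_\R\|e^{it|\nabla|}u\|_{D_\ell}^2\,dt\leq C\ell\|u\|^2.
\end{align}
By Plancherel's theorem in $t$, this is the Agmon-H\"ormander bound $\|\mathcal F(v\,dS)\|_{D_\ell}^2\leq C\ell\int|v|^2dS$ for densities $v$ on a circle \cite[Thm.~7.1.26]{Ho}. Here $\mathcal F$ is the unitary Fourier transform.
\end{enumerate}
\end{remark}

\subsection{Maxwell equations}
A \emph{retarded field} is a finite energy solution of the Maxwell equations on $[0,t]\times\R^2$ with electrostatic initial value, whose charge density $\varrho$ and current $j$ are bounded and supported in $\overline{D_3}$, with $\int\varrho=0$. We split it as
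\[
E_L:=E[\varrho],\qquad E_T:=E-E_L,\qquad F_T:=(E_T,B).
\]
Then $B(t)$ is supported in $\overline{D_{3+t}}$. The potential $A:=-\nabla^\bot\phi[B]$ satisfies
\begin{align}\label{eq:A}
E_T=-\partial_tA,\qquad\|A(t)\|_{D_L}\leq C_L\sqrt{\log(2+t)}\,\|B(t)\|.
\end{align}
It solves $(\partial_t^2-\Delta)A=\mathbb Pj$ with zero data, where $\mathbb P$ is the projection onto divergence free fields.

Write frequencies as $k\ee$, with $k>0$ and $\ee=(\cos\vartheta,\sin\vartheta)$. The amplitude $a:=\mathcal FB+\ee^\bot\cdot\mathcal FE$ satisfies
\begin{align}\label{eq:a}
\partial_ta=-ika-\ee^\bot\cdot\mathcal Fj,\qquad a(0)=0.
\end{align}
The functions $\mathcal FB$ and $\ee^\bot\cdot\mathcal FE$ equal $\frac12\big(a(k\ee)\pm\overline{a(-k\ee)}\big)$, and $\mathcal F(x\cdot E_T)=\frac ik\partial_\vartheta(\ee^\bot\cdot\mathcal FE)$. Expanding $a=\sum_ma_m(t,k)e^{im\vartheta}$, we obtain
\begin{align}\label{eq:modes}
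\frac12\|F_T\|^2=\pi\sum_m\int_0^\infty|a_m|^2k\,dk,\qquad-\int(x\cdot E_T)B=\pi\sum_mm\int_0^\infty|a_m|^2dk.
\end{align}
We will also use
\begin{align}\label{eq:FT}
\|F_T(t)\|^2\leq C\int_0^t\|j\|^2ds,\qquad\|F_T(t)\|_{D_L}\leq C_L\sup_{s\leq t}\|j(s)\|.
\end{align}
The first bound is dual to \eqref{eq:AH}. For the second, let $\mu$ be bounded. For $s>|x|$ the multiplier $e^{\pm isk}\mu(\vartheta)$ has the kernel $-(2\pi)^{-2}\int\mu(\vartheta)(s\pm\ee\cdot x)^{-2}d\vartheta$, which decays integrably in $s$.

\section{Estimates on the fields}\label{sec:fields}
\subsection{Radiated angular momentum}
By \eqref{eq:modes}, a wave carries much angular momentum per unit energy only if $k\ll|m|$. A source of bounded size emits such waves very weakly.

\begin{lemma}\label{lem:multi}
Let $F$ be a retarded field with $\|\varrho\|_{L^1}+\|j\|_{L^1}+\|F\|\leq C$ on $[0,t]$. Then, uniformly in $N\geq0$,
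\[
\sum_{|m|>N}|m|\int_0^\infty|a_m(t,k)|^2dk\leq C(1+t)^{\frac1{2N+3}}.
\]
Furthermore, $|\int(x\cdot E_L)B|$ is at most $C\sqrt{\log(2+t)}$, and at most $C$ if $q_1=0$.
\end{lemma}
\begin{proof}
Expand $e^{-ik\ee\cdot x}$ in powers of $k$. The function $(\ee^\bot\cdot j)(\ee\cdot x)^l$ contains only modes $m$ with $|m|\leq l+1$ and $m\equiv l+1$ mod $2$. Hence
\[
a_m(t,k)=-e^{-ikt}\sum_{l\geq|m|-1}k^l\sigma_{m,l}^\sharp(k),\qquad|\sigma_{m,l}|\leq C\frac{3^l}{l!},
\]
with functions $\sigma_{m,l}$ of time, where
\begin{align}\label{eq:sharp}
u^\sharp(k):=\int_0^te^{iks}u(s)\,ds.
\end{align}
We have $\ee\cdot x=\re(e^{i\vartheta}\bar x)$, $\ee^\bot\cdot j=\re(ie^{i\vartheta}\bar j)$, and $\dot q_m=m\int x^{m-1}j$. So for $m\geq1$ the lowest terms are time derivatives:
\begin{align}\label{eq:top}
\sigma_{-m,m-1}=\frac{(-i)^m}{2\pi\,2^mm!}\,\dot q_m,\qquad\sigma_{m,m-1}=-\frac{(-i)^m}{2\pi\,2^mm!}\,\overline{\dot q_m}.
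\end{align}
For bounded $u$, Plancherel's theorem and an integration by parts give
\begin{align}\label{eq:planch}
\|u^\sharp\|_{L^2(\R)}\leq C\sqrt t\,\|u\|_\infty,\qquad\|\dot u^\sharp\|_{L^2(-K,K)}\leq C\big(\sqrt K+K\sqrt t\big)\|u\|_\infty.
\end{align}
Let $0<\epsilon\leq\frac1{20}$ and $K=\epsilon|m|$. Since $(3K)^l/l!\leq(9\epsilon)^l$ for $l\geq|m|$, summation yields
\[
\int_0^{\epsilon|m|}|a_m|^2dk\leq C(9\epsilon)^{2|m|}(t+\epsilon^{-1}).
\]
By \eqref{eq:modes}, the ranges $k>\epsilon|m|$ together contribute at most $C/\epsilon$. The sum in question is thus bounded by $C/\epsilon+C(20\epsilon)^{2N+2}(t+\epsilon^{-1})$. Choose $20\epsilon=(1+t)^{-1/(2N+3)}$.

For the last assertion, Remark \ref{rem:simple} shows that on $|x|\geq4$ the function $|x||E_L|$ is bounded by $C/|x|$, and by $C/|x|^2$ if $q_1=0$. Now use the support of $B$.
\end{proof}

\subsection{Field energy away from the sources}
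The next lemma says that the field at distance $\ell$ consists of waves that pass only once and of a near field that is no stronger than that of a dipole.

\begin{lemma}\label{lem:ext}
There is an absolute constant $C$ such that every retarded field satisfies, for $\ell\geq5$,
\[
\int_0^t\|F\|_{D_{2\ell}\setminus D_\ell}^2\,ds\leq C\ell\big(\|F(0)\|^2+\|F(t)\|^2\big)+\frac C{\ell^2}\int_0^t\|F\|_{D_5}^2\,ds.
\]
\end{lemma}
\begin{proof}
Put $\mathcal E_1=\|F(0)\|^2+\|F(t)\|^2$. For $s\in\{0,t\}$, a Neumann problem in $D_4$ yields a field $\Pi_s$ supported in $\overline{D_4}$ with $\divg\Pi_s=\varrho(s)$ on $\R^2$ and $\|\Pi_s\|\leq C\|E(s)\|$. Continue $F$ beyond time $t$ as the vacuum solution with data $(E(t)-\Pi_t,B(t))$. Then subtract the vacuum solution with data $(E(0)-\Pi_0,0)$ at time $0$, and extend by zero to negative times. Call the result $F'$.

By \eqref{eq:AH} it suffices to prove the estimate for $F'$, with time integrals over $\R$ and the same $\mathcal E_1$. The field $F'$ obeys Faraday's law everywhere and the vacuum equations for $|x|>4$. It vanishes for $|x|>4+s$.

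Take the transform $\widetilde F(\sigma)=\int e^{i\sigma s}F'(s)\,ds$. For $\im\sigma>0$ it belongs to $L^2(\R^2)$, which selects the Hankel functions $H_m=H_m^{(1)}$. Letting $\im\sigma\to0$, we get for almost every real $\sigma$ and $r>4$
\[
\widetilde B=\sum_m\beta_m(\sigma)H_m(\sigma r)e^{im\theta},\qquad\widetilde E=\frac1{i\sigma}\nabla^\bot\widetilde B.
\]
The energy density of the $m$-th mode is proportional to $|H_m|^2+\frac12|H_{m-1}|^2+\frac12|H_{m+1}|^2$. Nicholson's formula \cite[\S13.73]{Wa} states that
\[
M_\nu(z):=z|H_\nu(z)|^2=\frac4{\pi^2}\int_0^\infty K_0(v)\gamma_\nu\Big(\frac v{2z}\Big)dv,\qquad\gamma_\nu(\sinh u):=\frac{\cosh2\nu u}{\cosh u},
\]
where $K_0>0$ and $\int_0^\infty K_0=\frac\pi2$. So $M_\nu$ increases with $\nu\geq0$, and $M_\nu\geq\frac2\pi$ for $\nu\geq1$. Consequently
\begin{align}\label{eq:hankel}
\int_0^{2\pi}|\widetilde F|^2r\,d\theta\simeq\sum_m\frac{|\beta_m|^2}{|\sigma|}M_{|m|+1}(|\sigma|r).
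\end{align}
Outside $D_{t+4}$ the field $F'$ vanishes up to time $t$, and afterwards it is a vacuum solution of energy at most $C\mathcal E_1$. Applying \eqref{eq:AH} on a large annulus therefore gives
\begin{align}\label{eq:flux}
\sum_m\int_\R|\beta_m|^2\frac{d\sigma}{|\sigma|}\leq C\mathcal E_1.
\end{align}

We claim that, uniformly for integers $\nu\geq2$ and $\lambda\geq1$,
\begin{align}\label{eq:M}
M_\nu(\lambda z)\leq C+C\lambda^{-3}M_\nu(z).
\end{align}
Indeed, $\gamma_\nu(\sinh u)\simeq e^{(2\nu-1)u}$, which is bounded for $u\leq1/\nu$. If $u>1/\nu$ and $\sinh(u+\delta)=\lambda\sinh u$, then
\[
\lambda=\cosh\delta+\coth u\sinh\delta\leq e^\delta\big(1+\nu\min\{\delta,1\}\big).
\]
This implies $\lambda^3\leq Ce^{(2\nu-1)\delta}$; bound the minimum by $1$ if $\nu=2$ and by $\delta$ if $\nu\geq3$. Thus $\gamma_\nu(v/\lambda)\leq C+C\lambda^{-3}\gamma_\nu(v)$, and \eqref{eq:M} follows. Comparing $r\in(\ell,2\ell)$ with $r\in(4,5)$ in \eqref{eq:hankel} and using \eqref{eq:flux}, we obtain the assertion for the modes $m\neq0$.

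For $m=0$ we have $M_1(z)\simeq1+1/z$. It only remains to bound $|\beta_0|^2/\sigma^2$ for $|\sigma|\leq1/\ell$. In this range Faraday's law gives
\[
\Big|\int_{D_5}\widetilde B\Big|=\frac{10\pi}{|\sigma|}|\beta_0H_1(5\sigma)|\simeq\frac{|\beta_0|}{\sigma^2}.
\]
Hence $|\beta_0|^2/\sigma^2\leq C\ell^{-2}\|\widetilde B\|_{D_5}^2$, as required.
\end{proof}

\section{Confinement by coils}\label{sec:coils}
We place $N$ pairs of thin coils on the circle $\partial D_4$:
\[
U(t)=\sum_{m=1}^N\big(u_m(t)\cos m\theta+u_{-m}(t)\sin m\theta\big)\frac{x^\bot}{|x|}\,\delta_{\partial D_4}.
\]
This is the ansatz of \cite[Sec.~4.2]{W1}, with surface currents as profiles. The coils are \emph{short-circuited}: the modes $1\leq|m|\leq N$ of the tangential electric field vanish on $\partial D_4$.

To be precise, let $\mathcal P_N$ be the orthogonal projection onto these angular modes, acting on the polar components of vector fields. We set $F=F^{\rm c}+F^{\rm f}$, where
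\begin{itemize}
\item $F^{\rm c}$ solves the Maxwell equations in $D_4$ with sources $\mathcal P_N(\rho,j)$ and $x\wedge E^{\rm c}=0$ on $\partial D_4$, and vanishes outside;
\item $F^{\rm f}$ solves them on $\R^2$ with sources $(1-\mathcal P_N)(\rho-Qn,j)$.
\end{itemize}
Both parts start from their electrostatic fields. The jumps of $F^{\rm c}$ across $\partial D_4$ define $U$ and $\rho_U$. The case $N=0$ is the system without coils.

In a \emph{weak solution}, $f\geq0$ is bounded and has total charge $Q$ in $D_{3/2}$, the energy is bounded, the two Maxwell systems hold weakly, and the Vlasov equation holds in distributions on $[0,\infty)\times D_{3/2}\times\R^2$.

\begin{theorem}\label{thm:coils}
Let $N\in\{0,1,\dots,\infty\}$, $\kappa\in\R$, and $b\geq1$. For every datum there is a global weak solution of \eqref{VM} with $N$ pairs of short-circuited coils such that
\[
|I(t)-I(0)|\leq\frac Cb(1+t)^{\frac1{2N+3}},\qquad t\geq0.
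\]
The constant does not depend on $N$. In particular, $|I(t)-I(0)|\leq C/b$ for $t\leq e^{2N}$, and for all $t$ if $N=\infty$.
\end{theorem}
\begin{proof}
Let $\eta$ be a radial mollifier at scale $\epsilon<\frac12$. As usual \cite{Re}, replace $(\rho,j)$ by $\eta*(\rho,j)$ in the Maxwell equations, and $F$ by $\eta*F$ in the Vlasov equation. Both Maxwell evolutions are unitary on $L^2$, and all spatial derivatives of $\eta*F$ are bounded in terms of $\|F\|$. Along characteristics, $\langle p\rangle+V$ is locally bounded in time. So the standard iteration gives a global solution with $f(t)$ compactly supported in $D_{3/2}\times\R^2$. By Dirichlet's principle its initial energy is at most $\mathcal E_0$.

Energy and angular momentum of the field are sums over angular modes. Their fluxes through $\partial D_4$ for $F^{\rm c}$ contain the factor $x\wedge E^{\rm c}$ and vanish. Thus the first quantity in \eqref{eq:cons} is conserved.

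For the second, let $\Theta$ be the compactly supported radial function with $\nabla\Theta=x\eta$, so that $\|\Theta\|\leq C\epsilon$. The torque of $\eta*F$ on $(\rho,j)$ exceeds the torque of $F$ on $\eta*(\rho,j)$ by
\[
\int\rho\,\Theta*(\nabla\wedge E)-\int j\cdot\nabla(\Theta*B)=-\frac d{dt}\int\rho\,(\Theta*B).
\]
So the second quantity is conserved up to $O(\epsilon)$, uniformly in time, and \eqref{eq:basic} holds.

Now $J(F)=J(F^{\rm c})+J(F^{\rm f})$ and $|J(F^{\rm c})|\leq2\|F^{\rm c}\|^2\leq C$. The part $F^{\rm f}$ is the image under $1-\mathcal P_N$ of the retarded field with sources $(\eta*\rho-Qn,\eta*j)$. In the proof of Lemma \ref{lem:multi}, the low frequencies are estimated by the $L^1$ norms of these unprojected sources, and the energy bound is needed only for the modes contained in $F^{\rm f}$. Hence $|J(F^{\rm f})|\leq C(1+t)^{1/(2N+3)}$. With \eqref{eq:basic}, this proves the estimate for the regularized solution.

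Finally let $\epsilon\to0$. The densities are bounded in $L^\infty$, and \eqref{eq:basic} prevents loss of charge at $|p|=\infty$ or at $\partial D_{3/2}$. By the averaging lemma of DiPerna and Lions \cite{DL}, the averages $\int f\varphi(p)\,dp$ with $\varphi\in C_c^\infty$ are precompact in $L^2_{\rm loc}([0,\infty)\times D_{3/2})$. So a subsequence converges to a weak solution. By the continuity equation, $\rho(t)$ converges weakly for every $t$, and the estimate is preserved.
\end{proof}

\section{Radiation reaction in a static trap}\label{sec:static}
From now on $U=0$ and $\kappa\neq0$. We fix $\tau>0$ and $R\in(0,1)$, on which constants may also depend. We consider the classical solution for large $b$ and
\[
0\leq t\leq\min\{t_*,\tau b^3\}.
\]
The symbols $O$ and $o$ refer to $b\to\infty$. They are uniform in $t$ and in all data with given $Q$ and $\mathcal E_0$. We abbreviate $\omega:=\kappa/b$, and fix $\chi_1\in C_c^\infty(D_2)$ with $\chi_1=1$ on $D_1$.

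\subsection{The dipole moment}
Let $P:=\int g\,dx$ and $\alpha:=\int nA\,dx$. Since $\int nE_L=-\int\rho E[n]=0$, integrating \eqref{eq:g} yields $\frac d{dt}(P+Q\alpha+ibq)=\kappa q$. In other words,
\begin{align}\label{eq:Y}
Y:=q+\frac{P+Q\alpha}{ib}\qquad\text{satisfies}\qquad\dot Y=-i\omega q.
\end{align}
The radiation reaction is contained in $\alpha$.

\begin{lemma}\label{lem:dipole}
We have $Y-q=O(b^{-1})$, $\dot Y+i\omega Y=O(b^{-2})$, $\alpha=O(b^{-1}\log b)$, and
\begin{align}\label{eq:reaction}
\re\int_0^t\bar Y\alpha\,ds=\frac{|\omega|}8\int_0^t|q|^2ds+o(b^2).
\end{align}
\end{lemma}
\begin{proof}
For a kernel $G(s,x)$ put $G\star j(t)=\int_0^t\int G(t-s,x)j(s,x)\,dx\,ds$. The wave equation for $A$ gives $\alpha=G\star j$ with
\[
G(s,x)=\int_0^\infty\sin(sk)\mathcal M(k,x)\,dk,\qquad\mathcal M(k,x)=\frac{\mathcal Fn(k)}{2\pi}\int_0^{2\pi}\ee^\bot\otimes\ee^\bot e^{ik\ee\cdot x}d\vartheta.
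\]
Here $\mathcal M$ is an even Schwartz function of $k$, and $\mathcal M(0,x)=\mathrm{Id}/4\pi$. Therefore $G(s,0)=G_0(s)\,\mathrm{Id}$, where $G_0(0)=0$ and
\[
G_0(s)=\frac1{4\pi s}+O(s^{-3}),\qquad G_0'(s)=O(s^{-2})\qquad(s\to\infty).
\]
For $x\in D_2$, the difference $G(s,x)-G(s,0)$ is $O((1+s)^{-3})$, and so are its derivatives. Its integral over $s>0$ is
\[
\int_0^\infty\frac{\mathcal M(k,x)-\mathcal M(k,0)}k\,dk=(\nabla^\bot\otimes\nabla^\bot u)(0)-(\nabla^\bot\otimes\nabla^\bot u)(x),
\]
where $u=n*\frac1{8\pi}|x|^2\log|x|$. On $D_2$ the function $u$ is smooth, radial, and biharmonic, hence a quadratic polynomial. So the integral vanishes. Thus $G(s,x)-G(s,0)=\partial_sG_1(s,x)$, where $G_1(0,x)=0$, and $G_1$ and its derivatives are $O((1+s)^{-2})$.

Multiply \eqref{eq:g} by $\chi_1$, solve for $j$, and integrate by parts. This shows that $G_1\star j$ and its time derivative $(\partial_sG_1)\star j$ are $O(b^{-1})$. With $*$ denoting convolution in time,
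\[
\alpha=G_0*\dot q+\tfrac d{dt}(G_1\star j)=G_0'*q-G_0\,q(0)+O(b^{-1})=O(1).
\]
This proves the first two assertions. Next put $\beta=G_0*(q-Y)+G_1\star j$. Then $\beta=O(b^{-1}\log b)$, $\dot\beta=O(b^{-1})$, and
\begin{align}\label{eq:alpha}
\alpha=-i\omega\,G_0*Y+\dot\beta+O\big(b^{-1}(1+t)^{-1}+b^{-2}\log b\big).
\end{align}
This gives the third assertion. After an integration by parts in the term $\dot\beta$, all terms in \eqref{eq:alpha} but the first contribute $O(b\log b)$ to \eqref{eq:reaction}.

Let $s_0=b^{3/2}$. Times $t\leq s_0$ contribute $o(b^2)$ to \eqref{eq:reaction}. For $t>s_0$ we split the integral $G_0*Y(t)=\int_0^tG_0(s)Y(t-s)\,ds$ at $s=s_0$. Below $s_0$ we use $Y(t-s)=e^{i\omega s}Y(t)+O(sb^{-2})$. Above $s_0$ we use $Y=\frac i\omega\dot Y+O(b^{-1})$ and integrate by parts. We obtain
\[
G_0*Y(t)=Y(t)\int_0^{s_0}G_0(s)e^{i\omega s}ds+O(b^{-1/2}).
\]
The last integral has imaginary part $\frac1{4\pi}\cdot\frac\pi2\sgn\omega+O(b^{-1/2})$, and \eqref{eq:reaction} follows.
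\end{proof}

\subsection{Larmor's formula}
\begin{lemma}\label{lem:larmor}
We have
\begin{align}
I(t)-I(0)&=\frac{\kappa|\kappa|}{4b^3}\int_0^t|q|^2ds+O(b^{-1/4}),\label{eq:larmor}\\
\|F_T(t)\|^2&\geq\|F_T(t)\|_{D_5}^2+\kappa\big(I(t)-I(0)\big)-o(1).\label{eq:radiated}
\end{align}
\end{lemma}
\begin{proof}
Let $\epsilon=b^{-3/4}$. By Lemma \ref{lem:multi} with $N=1$ and \eqref{eq:modes},
\[
J(F(t))=\pi\int_0^\epsilon\big(|a_1|^2-|a_{-1}|^2\big)dk+O(b^{3/4}).
\]
In the expansion of $a_{\pm1}$ the term $l=1$ is absent. The terms $l\geq2$ are $O(\epsilon^2\sqrt t)=O(1)$ in $L^2(0,\epsilon)$. In the term $l=0$, given by \eqref{eq:top}, write
\[
\dot q=-i\omega Y+(\dot Y+i\omega Y)+\tfrac d{dt}(q-Y).
\]
Lemma \ref{lem:dipole} and \eqref{eq:planch} give
\[
|a_{\mp1}(t,k)|=\frac{|\omega|}{4\pi}|Y^\sharp(\pm k)|+O(1)\qquad\text{in }L^2(0,\epsilon).
\]
Let $\delta=b^{-5/4}$. The identity $i(k-\omega)Y^\sharp=[e^{iks}Y]_0^t-(\dot Y+i\omega Y)^\sharp$ shows that
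\[
\|\omega Y^\sharp\|_{L^2(|k-\omega|>\delta)}\leq Cb^{-1}\big(\delta^{-1/2}+\delta^{-1}b^{-1/2}\big)=o(1).
\]
Moreover $\|\omega Y^\sharp\|_{L^2(\R)}^2=2\pi\omega^2\int_0^t|q|^2+O(1)=O(b)$.

Put $m_0=-\sgn\kappa$ and $\Sigma=(|\omega|-\delta,|\omega|+\delta)$. We conclude that $a_{-m_0}=O(1)$ in $L^2(0,\epsilon)$, that $a_{m_0}=O(1)$ in $L^2((0,\epsilon)\setminus\Sigma)$, and that
\[
\pi\int_\Sigma|a_{m_0}|^2dk=\frac{\omega^2}8\int_0^t|q|^2ds+O(b^{1/2}).
\]
Together with \eqref{eq:basic}, this proves \eqref{eq:larmor}.

Let $F_\Sigma$ be the part of $F_T$ with frequencies $k\in\Sigma$. By the last display and \eqref{eq:modes},
\[
\|F_\Sigma\|^2\geq\frac{|\omega|^3}4\int_0^t|q|^2ds-o(1)=\kappa\big(I(t)-I(0)\big)-o(1).
\]
The Fourier support of $F_\Sigma$ has area $O(b^{-2})$, so $\|F_\Sigma\|_\infty=O(b^{-1})$. Now \eqref{eq:radiated} follows from $\|F_T\|^2=\|F_\Sigma\|^2+\|F_T-F_\Sigma\|^2$.
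\end{proof}

\subsection{The modulated energy}
Let $\rho_c$ be the uniform density of total charge $Q$ on the disc of radius $R$ about $c=c(t)$. This disc lies in $D_2$. We put
\[
y:=x-c,\qquad\Omega:=\frac Q{2\pi R^2},\qquad\delta\rho:=\rho-\rho_c,\qquad\delta E:=E[\delta\rho].
\]
Then $\int y\rho=0$ and $E[\rho_c]=\Omega\min\{1,R^2/|y|^2\}\,y$. Let $\zeta(y)$ be $\phi[\rho_c]+\frac\Omega2|y|^2$ minus its constant value on the disc, so that $\zeta\geq\frac\Omega2(|y|-R)_+^2$. We define
\begin{align}\label{eq:h}
h(t):=\iint(\langle p\rangle-1)f+\frac12\|\delta E\|^2+\int\zeta(y)\rho+\frac12\|F_T\|_{D_5}^2.
\end{align}
We have $0\leq h\leq C$. Since $\int\zeta\rho=\int\zeta\,\delta\rho\leq C\|\delta E\|$, the value $h(0)$ is small exactly if the initial kinetic energy and the $\dot H^{-1}$ norm of $\delta\rho(0)$ are small.

\begin{lemma}\label{lem:h}
With $I_0:=\int|y|^2\rho=I-|q|^2/Q$,
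\[
h(t)\leq h(0)+\frac\Omega2\big(I_0(t)-I_0(0)\big)+o(1).
\]
\end{lemma}
\begin{proof}
Because $\phi[n]$ is constant on $D_2$, expansion about $\rho_c$ gives
\[
\frac12\|E_L\|^2+\frac\Omega2I_0=\text{const}+\frac12\|\delta E\|^2+\int\zeta\rho,
\]
with a constant that does not depend on $c$. Combine this with conservation of energy \eqref{eq:cons} and with \eqref{eq:radiated}.
\end{proof}

We have no good bound on $\dot c$. Whenever we differentiate, we therefore use $c_*:=Y/Q$, for which $c_*-c=O(b^{-1})$ and $\dot c_*=-i\omega c$. From here on let
\[
\ell:=b^{3/4}.
\]
Although $h$ contains $F_T$ only on $D_5$, on average it controls much more.

\begin{lemma}\label{lem:weighted}
We have
\[
\int_0^t\int_{D_{2\ell}}|x||F_T|^2dx\,ds\leq C\int_0^th\,ds+o(b^3).
\]
\end{lemma}
\begin{proof}
Let $F^*$ be the retarded field with charge $\rho_{c_*}-Qn$ and current $\dot c_*\rho_{c_*}$. By \eqref{eq:FT}, $\|F^*\|^2\leq Cb$ and $\|F_T^*\|_{D_L}\leq C_L/b$. We decompose
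\[
F_T=(F-F^*)-(E[\rho-\rho_{c_*}],0)+F_T^*
\]
and estimate the three weighted integrals.

For the second term we use Remark \ref{rem:simple} and $\|E[\rho-\rho_{c_*}]\|^2\leq Ch+o(1)$.

The first term satisfies $\|F-F^*\|_{D_5}^2\leq Ch+o(1)$. Summing Lemma \ref{lem:ext} over dyadic annuli bounds its contribution by $C\ell^2b+C\int_0^th+o(b^3)$, and $\ell^2b=b^{5/2}$.

For the third term fix $L\geq5$. The disc $D_L$ contributes at most $C_Lb$. Outside it, $|F_T^*|\leq|F^*|+C|x|^{-2}$, so Lemma \ref{lem:ext} gives the bound $C\ell^2b+Ct/L$. As $L$ is arbitrary, the total is $o(b^3)$.
\end{proof}

\subsection{Negligible terms}
We call a complex function $u$ of time \emph{negligible}, and write $u\approx0$, if
\[
\Big|\int_0^t\bar c\,u\,ds\Big|\leq C\int_0^th\,ds+o(b^3)
\]
for all $t$ in our range. Clearly, $|u|\leq Ch+o(1)$ is sufficient. The point of the next lemma is that certain terms which are \emph{linear} in the deviation from the cold disc are negligible too. Let $T':=T-T_0(E_L)$. On $D_2$, equation \eqref{eq:g} becomes
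\begin{align}\label{eq:gloc}
\partial_tg+\divg T'=\rho\,(E[\rho]+\kappa x)-bj^\bot.
\end{align}

\begin{lemma}\label{lem:negl}
\begin{enumerate}[i)]
\item Fix $L$ and a Lipschitz map $c\mapsto\Psi_c$ into $L^2(D_L)$. Then $\int_0^t\bar c\int_{D_L}\Psi_c\cdot E_T\,dx\,ds=o(b^3)$.
\item If $\Psi(x,c)$ is a fixed smooth matrix function, supported in $x\in D_2$, then $\int\Psi(x,c_*):T'\,dx\approx0$.
\item $S:=\int y|y|^2\rho\,dx\approx0$.
\item $\int y\rho\,\phi[\rho]\,dx\approx0$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Replacing $c$ by $c_*$ costs $O(b^2)$. Then integrate by parts in time and use \eqref{eq:A}. The result is $O(b^2\sqrt{\log b})$.

ii) The particle stress is bounded by $2\int(\langle p\rangle-1)f\,dp$. On $D_2$ we have $E_L=E[\rho_c]+\delta E$. Up to $O(h)$ in $L^1(D_2)$, the tensor $T'$ is therefore bilinear in $E[\rho_c]$ and $E_T$, and i) applies.

iii) Let $\varphi(y)=y(|y|^2-R^2)$. Since $\int y\rho=0$, we have $S=\int\varphi(y)\rho$. Put
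\[
\widetilde S:=\int\varphi(x-c_*)\rho+\frac1b\int\chi_1\,g\cdot\nabla^\bot\varphi(x-c_*)=S+O(b^{-1}).
\]
We differentiate, using the continuity equation and \eqref{eq:gloc}. The terms containing $bj$ cancel, and the term containing $T'$ is negligible by ii). With $b\dot c_*=-\kappa c^\bot$ we get
\begin{align}\label{eq:S}
b\frac d{dt}\widetilde S\approx-\int\rho\,\big(E[\rho]+\kappa y\big)^\bot\cdot\nabla\varphi(y).
\end{align}
Here $c_*$ was replaced by $c$ at the cost $O(b^{-1})$; for the term with $\rho E[\rho]$ this uses Remark \ref{rem:simple} i).

Now $y^\bot\cdot\nabla\varphi=i\varphi$ and
\[
\rho E[\rho]=\rho E[\rho_c]+\rho_c\,\delta E+\delta\rho\,\delta E.
\]
The third term contributes $O(h)$ by Remark \ref{rem:simple} i). The second contributes nothing, because $\divg\delta E^\bot=0$ and $\varphi$ vanishes for $|y|=R$. In the first we may replace $E[\rho_c]$ by $\Omega y$ with an error $O(h)$, because $(1-R^2/|y|^2)_+|\varphi|\leq C\zeta$ for $|y|\leq2$. So the right hand side of \eqref{eq:S} is $-i(\Omega+\kappa)S+O(h)$.

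Since $b\frac d{dt}\bar c_*=i\kappa\bar c$, we arrive at
\[
b\frac d{dt}\big(\bar c_*\widetilde S\big)=\bar c\,(-i\Omega S+u)+O(b^{-1}),\qquad u\approx0.
\]
The time integral of the left hand side is $O(b)$. Hence $S\approx0$.

iv) Put $\Phi=y\,\phi[\rho_c]+\phi[y\rho_c]$. Expanding about $\rho_c$, and using its symmetry and Remark \ref{rem:simple} ii), we find
\[
\int y\rho\,\phi[\rho]=\int\Phi\rho+\int y|\delta E|^2=\int\Phi\rho+O(h).
\]
The function $\Phi$ is $C^1$, and it is smooth up to the circle $|y|=R$ from both sides. On the disc it equals $\mathrm{const}\cdot y-\frac34\Omega y|y|^2$. For $|y|\leq2$ it therefore differs from this polynomial by at most $C\zeta$. So $\int\Phi\rho=-\frac34\Omega S+O(h)\approx0$.
\end{proof}

\subsection{The motion of the centre}
By \eqref{eq:Y}, $\frac d{dt}|Y|^2=2\kappa b^{-2}\re\big(\bar Y(P+Q\alpha)\big)$. The bound $P=O(1)$ would allow $|Y|$ to change in a time of order $b^2$. To reach $b^3$ we express the momentum as the derivative of the centre of energy.

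\begin{lemma}\label{lem:centre}
We have
\[
|q(t)|^2-|q(0)|^2=\frac{Q\kappa|\kappa|}{4b^3}\int_0^t|q|^2ds+O\Big(b^{-3}\int_0^th\,ds\Big)+o(1).
\]
\end{lemma}
\begin{proof}
Let $\chi=\chi_1(\cdot/\ell)$ and
\[
P_\chi:=\int\chi g,\qquad W:=\int\chi xw=O(\ell),\qquad S_0:=\int x|x|^2\rho.
\]
On the support of $\nabla\chi$ there are no particles. Lemma \ref{lem:ext} gives
\begin{align}\label{eq:shell}
\int_0^t\int_{D_{2\ell}\setminus D_\ell}w\leq C\ell+C\ell^{-2}t\leq Cb^{3/2}.
\end{align}
Below, $\varepsilon$ stands for any function with $\int_0^t|\varepsilon|\,ds=o(1)$. As in \eqref{eq:Y}, the quantity $Y_1:=q+(P_\chi+Q\alpha)/(ib)$ satisfies
\begin{align}\label{eq:Y1}
\dot Y_1+i\omega Y_1=\frac\omega b(P_\chi+Q\alpha)+\frac1{ib}\int T\nabla\chi=\frac\omega b(P_\chi+Q\alpha)+\varepsilon.
\end{align}

By \eqref{eq:w} and the continuity equation,
\[
\dot W=P_\chi+\int x\,(g\cdot\nabla\chi)+\kappa\int x\,(x\cdot j),\qquad\int x\,(x\cdot j)=\frac14\dot S_0+\frac14\int x^2\bar j.
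\]
To treat the last integral, multiply the complex conjugate of \eqref{eq:gloc} by $\chi_1x^2$. Symmetrization gives
\[
\int x^2\rho\,\overline{E[\rho]}=\frac1{2\pi}\iint\frac{x^2\rho(x)\rho(x')}{x-x'}\,dx\,dx'=\frac{Qq}{2\pi}.
\]
Therefore
\[
ib\int x^2\bar j=\dot\Xi-\frac{Qq}{2\pi}-\kappa S_0+\mathcal N,
\]
where $\Xi=\int\chi_1x^2\bar g=O(1)$, and $\mathcal N=\int\chi_1x^2\,\overline{\divg T'}\approx0$ by Lemma \ref{lem:negl} ii). With $\Gamma:=W-\frac\kappa4S_0+\frac{i\omega}4\Xi$ we have shown that
\[
P_\chi=\dot\Gamma-\frac{i\omega}4\Big(\frac{Qq}{2\pi}+\kappa S_0-\mathcal N\Big)-\int x\,(g\cdot\nabla\chi).
\]

Insert this into \eqref{eq:Y1}, use \eqref{eq:shell} once more, and put $Z:=Y_1-\frac\omega b\Gamma=q+O(b^{-1})$. The terms containing $S_0$ cancel, and we obtain
\[
\dot Z+i\omega Z=\frac{\omega Q}b\,\alpha-\frac{i\omega^2}b\Big(W+\frac{Qq}{8\pi}-\frac{\mathcal N}4\Big)+\varepsilon.
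\]
Multiply by $2\bar Z$, take real parts, and integrate. On the right hand side we may replace $Z$ by $Y$ in the first term and by $q$ in the second. The errors are $O(b^{-1}\log b)$ and $O(\ell/b)$. By \eqref{eq:reaction},
\[
|q(t)|^2-|q(0)|^2=\frac{Q\kappa|\kappa|}{4b^3}\int_0^t|q|^2ds+\frac{2Q\kappa^2}{b^3}\im\int_0^t\bar c\,\Big(W-\frac{\mathcal N}4\Big)ds+o(1).
\]

It remains to show that $W$ is negligible up to a real multiple of $c$. We have
\[
W=q+\iint x(\langle p\rangle-1)f+\frac12\int\chi x|F_T|^2+\frac12\int x|E_L|^2+\int\chi x\,(E_L\cdot E_T)+O(\ell^{-1}).
\]
The second term is $O(h)$. The third is negligible by Lemma \ref{lem:weighted}.

For the fourth we use Remark \ref{rem:simple} ii) with $\varrho=\rho-Qn$. On $D_2$, the potential $\phi[n]$ is constant and $\phi[xn]$ is a real multiple of $x$. Hence $\int x|E_L|^2$ equals $\int y\rho\,\phi[\rho]$ plus a real multiple of $c$, and Lemma \ref{lem:negl} iv) applies.

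In the fifth term write $E_L=\delta E+E[\rho_c-Qn]$. The part with $\delta E$ is negligible by the Cauchy-Schwarz inequality, Remark \ref{rem:simple} ii), and Lemma \ref{lem:weighted}. For the other part fix $L\geq5$. The contribution of $D_L$ to the time integral is $o(b^3)$ by Lemma \ref{lem:negl} i). Outside $D_L$ we have $|E[\rho_c-Qn]|\leq C|x|^{-2}$, so by Lemma \ref{lem:weighted} the rest is at most $CL^{-1/2}b^3$. As $L$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Loss of confinement}
Lemmas \ref{lem:larmor} and \ref{lem:centre} contain the same coefficient. Up to an error controlled by $h$, the radiated angular momentum is thus taken entirely from the orbit of the centre. This closes the argument.

\begin{theorem}\label{thm:spiral}
Let $U=0$, $\kappa\neq0$, $0<R<1$, and $Q,\mathcal E_0,\tau>0$. There are a constant $C$ and a function $\delta(b)\to0$ $(b\to\infty)$ with the following property. For large $b$, every datum with charge $Q$ and energy at most $\mathcal E_0$ satisfies, for $0\leq s\leq t\leq\min\{t_*,\tau b^3\}$:
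\begin{enumerate}[i)]
\item $|c(t)-e^{-i\kappa(t-s)/b}c(s)|\leq C\big(b^{-1}+b^{-2}(t-s)\big)$,
\item $\displaystyle\Big|I(t)-I(0)-\frac{\kappa|\kappa|}{4b^3}\int_0^t|q|^2\Big|\leq Cb^{-1/4}$,
\item $\big||c(t)|^2-|c(0)|^2\big|\leq Ct/b^3+\delta(b)$,
\item with $h$ as in \eqref{eq:h},
\[
h(t)+\Big||c(t)|^2-|c(0)|^2\exp\Big(\frac{Q\kappa|\kappa|}{4b^3}t\Big)\Big|\leq Ch(0)+\delta(b).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part i) follows from Lemma \ref{lem:dipole}, part ii) is \eqref{eq:larmor}, and part iii) follows from Lemma \ref{lem:centre} and $h\leq C$.

For iv), divide the identity of Lemma \ref{lem:centre} by $Q$ and subtract it from \eqref{eq:larmor}. This gives $|I_0(t)-I_0(0)|\leq Cb^{-3}\int_0^th+o(1)$. By Lemma \ref{lem:h},
\[
h(t)\leq h(0)+o(1)+\frac C{b^3}\int_0^th\,ds.
\]
Gronwall's inequality yields $h\leq Ch(0)+o(1)$. Lemma \ref{lem:centre} now reads
\[
|c(t)|^2=|c(0)|^2+\frac{Q\kappa|\kappa|}{4b^3}\int_0^t|c|^2ds+O(h(0))+o(1),
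\]
and a second application of Gronwall's inequality finishes the proof.
\end{proof}

By ii) and iii), for any fixed datum with $c(0)\neq0$, the second moment changes by an amount independent of $b$ within a time $O(b^3)$, unless the wall is touched earlier. By i) and iv), until contact a nearly cold disc follows a logarithmic spiral, inwards if $\kappa<0$ and outwards if $\kappa>0$. In the second case it eventually no longer fits into the vessel.

\begin{theorem}\label{thm:escape}
Let $U=0$, $\kappa,Q,\epsilon>0$, $0<R<1$, and $0<c_0<1-R$. There are $h_0,b_0>0$ such that for all $b\geq b_0$, every datum with charge $Q$, $|c(0)|\geq c_0$, and $h(0)\leq h_0$ satisfies
\[
t_*\leq\frac{8b^3}{Q\kappa^2}\Big(\log\frac{1-R}{c_0}+\epsilon\Big).
\]
\end{theorem}
\begin{proof}
Write the right hand side as $\tau b^3$ and suppose that $t_*>\tau b^3$. The condition $h(0)\leq1$ bounds the initial energy, so Theorem \ref{thm:spiral} applies. If $h_0$ is small and $b_0$ is large, then at time $\tau b^3$
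\[
|c|\geq(1-R)e^{\epsilon/2},\qquad\|\delta E\|^2\leq2Ch_0+2\delta(b).
\]
By the first inequality, the support of $\rho_c$ contains a disc of radius $r=r(\epsilon,R)>0$ that does not meet $\overline{D_1}$. On this disc $\rho=0$. Testing $\divg\delta E=\rho-\rho_c$ with a bump function supported there gives a positive lower bound for $\|\delta E\|$ that depends only on $\epsilon$, $R$, and $Q$. This contradicts the second inequality if $h_0$ is small and $b_0$ is large.
\end{proof}

The class of data in Theorem \ref{thm:escape} is not empty. Take $c_0<|c|<1-R$, and multiply a slight mollification of $\rho_c$ by a smooth probability density in $p$ concentrated near $0$. This datum belongs to the class, and so do all its small perturbations with the same charge.

\end{document}
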